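\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\bar{x}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{Quasi-variational inequalities under local reproducibility:\\ sharp existence results without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aussel and Chaipunya stated that a quasimonotone quasi-variational inequality on a reflexive space has a local solution whenever its constraint map has a fixed point, is locally reproducible and has locally convex values. We show that this can fail even if the fixed point set is compact. We identify the missing hypothesis and prove an existence theorem that needs neither reflexivity nor local convexity. In particular, if the fixed point set of a locally reproducible map is a union of $m$ weakly compact convex sets, then every $(m+1)$-cyclically quasimonotone operator has a local Minty solution. The order $m+1$ is optimal for every $m\ge2$. In the plane, quasimonotonicity suffices on every compact set with connected complement, while this is false in dimension three. We also prove a converse, which characterizes cyclic quasimonotonicity by local solvability, and give consequences for perturbed problems and for games with disjunctive constraints.
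\end{abstract}

\section{Introduction}\label{sec:intro}

From the theorem of Hartman and Stampacchia \cite{HS} onwards, the existence theory of variational inequalities has mostly rested on the convexity of the constraint set. Under this assumption very little is needed from the operator. Aussel and Hadjisavvas \cite{AH} proved that a quasimonotone operator has a local Minty solution on every nonempty weakly compact convex set, and that a mild directional continuity turns it into a Stampacchia solution. Quasimonotone quasi-variational inequalities with convex-valued constraint maps are treated in \cite{ACo}.

\medskip

Without convexity, local solutions become the natural object. Aussel and Chaipunya \cite{AC} studied them by means of \emph{locally reproducible} maps, a local form of a notion of Aussel and Sagratella \cite{AS}. Their main existence result \cite[Theorem 4.3]{AC} concerns a quasimonotone operator on a reflexive space and a constraint map which has locally convex values and is locally reproducible on its nonempty fixed point set. It asserts that a local Minty solution exists. As we shall see, there are two independent obstructions to this statement. One is a lack of coercivity. The other survives compactness: the operator may circulate along a closed curve of fixed points.

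\medskip

It is known that convexity can be dropped if all such circulation is forbidden. A cyclically quasimonotone operator has a Minty solution on every nonempty weakly compact set. The argument is that of Bergstrom \cite{Be} and Walker \cite{Wa} for acyclic relations, and related results for equilibrium problems are found in \cite{KQ,CS}. This hypothesis is strong, since it excludes every nontrivial rotation of the plane. In another direction, Schofield \cite{Sc} obtained critical optima of preference fields on smooth manifolds of suitable topological type. We know of no earlier result that relates the degree of nonconvexity of the constraints to a finite order of cyclic quasimonotonicity.

\medskip

The purpose of this paper is to find this relation. To a set $C$ we attach a number $\ell(C)$, which is at most $m$ if $C$ is a union of $m$ closed convex sets. Theorem \ref{thm:main} gives a local solution as soon as the operator has no cycle of length at most $\ell(C)+1$ in a suitable set $C$ of fixed points, called a trap. The two known results above correspond to the extreme values $1$ and $\infty$ of $\ell(C)$, and the bound is optimal for every value in between. The same theorem shows that quasimonotonicity alone is enough for planar traps without holes, however irregular they are. In the setting of \cite{AC}, with closed values, a convex trap is necessary and sufficient for the existence of a local Minty solution. Intersecting convex sets generally have a union that is not locally convex, so the theorem also covers disjunctive constraints which are outside the scope of \cite{AC}.

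\medskip

Section \ref{sec:prel} fixes the notation. Section \ref{sec:local} presents the two obstructions and introduces traps. The main theorem, its sharpness and its converse are proved in Section \ref{sec:exist}. Section \ref{sec:stab} deals with perturbations and Section \ref{sec:games} with games.

\section{Preliminaries and notations}\label{sec:prel}

Throughout, $X$ is a real Banach space with dual $X^*$. Open and closed balls are written $B(x,r)$ and $\bar B(x,r)$, and neighbourhoods refer to the norm. A set $C$ is \emph{locally convex} if each of its points has a neighbourhood $U$ with $C\cap U$ convex. We consider maps $T:X\tto X^*$ and $K:X\tto X$, and put $FP(K):=\{x: x\in K(x)\}$. The map $x\mapsto T(x)\setminus\{0\}$ is denoted by $T\setminus\{0\}$. We write
\[
y\prec x\quad\text{if}\quad \ip{y^*,x-y}>0\ \text{ for some } y^*\in T(y).
\]
Two immediate properties will be used repeatedly:
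\begin{gather}
\{x: y\not\prec x\}\ \text{ is closed and convex, and contains } y;\label{eq:half}\\
y\prec x\ \implies\ y\prec y+t(x-y)\quad\text{for all } t>0.\label{eq:ray}
\end{gather}

\begin{definition}
Let $k\in\{2,3,\dots,\infty\}$. The map $T$ is \emph{$k$-cyclically quasimonotone} on $C$ if $C$ contains no cycle $x_1\prec x_2\prec\dots\prec x_r\prec x_1$ of finite length $r\le k$.
\end{definition}

For $k=2$ this is quasimonotonicity, and for $k=\infty$ it is the cyclic quasimonotonicity of \cite{DH}. Indices along a cycle are always read modulo its length.

\begin{definition}[\cite{AC}]
A point $\xb\in FP(K)$ belongs to
\begin{enumerate}[label=-]
\item the set $LMQVI(T,K)$ of \emph{local Minty solutions} if it has a neighbourhood $U$ such that $y\not\prec\xb$ for all $y\in K(\xb)\cap U$;
\item the set $LSQVI(T,K)$ of \emph{local Stampacchia solutions} if there are a neighbourhood $U$ and $\xb^*\in T(\xb)$ such that $\ip{\xb^*,y-\xb}\ge0$ for all $y\in K(\xb)\cap U$.
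\end{enumerate}
When $K\equiv C$, these sets are denoted by $LMVI(T,C)$ and $LSVI(T,C)$.

The map $K$ is \emph{locally reproducible} if every $x\in FP(K)$ has a neighbourhood $U$, called a neighbourhood of reproducibility, such that $K(z)\cap U=K(x)\cap U$ for all $z\in K(x)\cap U$.
\end{definition}

For a neighbourhood of reproducibility $U$ at $x$ one clearly has
\begin{equation}\label{eq:inv}
K(x)\cap U\subset FP(K).
\end{equation}

The map $T$ is \emph{upper sign-continuous} on a convex set $D$ if, for $x,y\in D$ and $x_t:=x+t(y-x)$,
\[
\inf_{x_t^*\in T(x_t)}\ip{x_t^*,y-x}\ge0\ \text{ for all } t\in\,]0,1[\quad\implies\quad\sup_{x^*\in T(x)}\ip{x^*,y-x}\ge0 .
\]
It is \emph{locally upper sign-continuous} on $D$ if each $x\in D$ has a convex neighbourhood $V$ such that $T\setminus\{0\}$ has an upper sign-continuous submap on $D\cap V$ with nonempty convex $w^*$-compact values. A continuous single-valued map without zeros has this property.

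Besides Sion's minimax theorem, we use the following classical results.
\begin{enumerate}[label=-]
\item \emph{Fan's lemma} \cite{Fa}. Let $D\ne\emptyset$ be weakly compact and convex, and let $G(x)$, $x\in D$, be weakly closed subsets of $D$. If $\conv\{x_1,\dots,x_n\}\subset\bigcup_iG(x_i)$ for all $x_1,\dots,x_n\in D$, then $\bigcap_{x\in D}G(x)\neq\emptyset$.
\item \emph{The Tietze--Nakajima--Klee theorem} \cite{Kl}. A closed, connected, locally convex subset of $X$ is convex.
\item \emph{The Umlaufsatz} \cite{Ho}. The signed exterior angles of a simple closed plane polygon add up to $\pm2\pi$.
\end{enumerate}

The next estimate provides operators without short cycles.

\begin{lemma}\label{lem:wirt}
Let $X$ be Euclidean and $T=\nabla f+G$, where $f$ is differentiable and $\alpha$-strongly convex and $G$ is $\beta$-Lipschitz. For $k\ge2$ and $x_1,\dots,x_k\in X$, with $x_{k+1}=x_1$,
\[
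\sum_{i=1}^k\ip{T(x_i),x_{i+1}-x_i}\le\frac12\Big(\frac{\beta}{\sin(\pi/k)}-\alpha\Big)\sum_{i=1}^k\|x_{i+1}-x_i\|^2 .
\]
\end{lemma}

\begin{proof}
Let $s$ be the last sum and $c$ the barycentre of the $x_i$. By strong convexity, $\nabla f$ contributes at most $-\alpha s/2$. The contribution of $G$ equals $\sum_i\ip{G(x_i)-G(c),x_{i+1}-x_i}$. It is at most $\beta s/(2\sin(\pi/k))$, by the Cauchy--Schwarz inequality and the discrete Wirtinger inequality $4\sin^2(\pi/k)\sum_i\|x_i-c\|^2\le s$ of \cite{FTT}.
\end{proof}

\section{Local solutions and traps}\label{sec:local}

\subsection{Two obstructions}

Both examples below satisfy all the hypotheses of \cite[Theorem 4.3]{AC}, including local upper sign-continuity.

\begin{example}\label{ex:line}
Let $X=\R$, $K\equiv\R$ and $T\equiv\{1\}$. There is no local solution of either type. The argument of \cite{AC} solves the problem inside a small neighbourhood, but the point so obtained may lie on the boundary of that neighbourhood.
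\end{example}

\begin{example}\label{ex:polygon}
Let $m\ge3$, $\omega=\pi/m$ and $X=\mathbb C\times\R\simeq\R^3$. Put $v_j=(e^{2\mathrm ij\omega},0)$ and
\[
T(z,s)=(e^{-\mathrm i\omega}z,1),\qquad
K(x)=\begin{cases}[v_j,v_{j+1}]&\text{if } x\in[v_j,v_{j+1}[\ \text{ for some } j,\\ \{v_0\}&\text{otherwise.}\end{cases}
\]
The values of $K$ are compact and convex, and $FP(K)$ is the boundary of a regular $m$-gon. The set $X\setminus\{v_{j+1}\}$ is a neighbourhood of reproducibility at each point of $[v_j,v_{j+1}[$.

The operator $T$ is continuous and has no zero. It is $m$-cyclically quasimonotone, since the rotation by $\pi/m$ is $m$-cyclically monotone. This fact is due to Asplund \cite{As}, and it also follows from Lemma \ref{lem:wirt} with $f=\alpha|\cdot|^2/2$, $\alpha=1/\cos\omega$ and $\beta=\tan\omega$.

As $T(v_{j+1})$ is orthogonal to $v_{j+1}-v_j$, we have
\[
\ip{T(x),v_{j+1}-x}=-\cos\omega\,\|v_{j+1}-x\|^2<0\qquad\text{for all }x\in[v_j,v_{j+1}[.
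\]
Hence $LMQVI(T,K)=LSQVI(T,K)=\emptyset$.
\end{example}

\subsection{Definition and construction of traps}

The first obstruction is removed by a local condition in the spirit of the coercivity conditions of \cite{Ka,AH}.

\begin{definition}\label{def:trap}
Let $C\subset FP(K)$. A point $x\in C$ is \emph{inner} if $K(x)\cap U\subset C$ for some neighbourhood $U$ of $x$. The set $C$ is a \emph{trap} for $(T,K)$ if it is nonempty and weakly compact and if, for every $x\in C$ which is not inner, there is $a\ne x$ such that
\begin{enumerate}[label=-]
\item the segment $]x,a]$ consists of inner points of $C$;
\item $z\not\prec a$ for all $z\in C$ close enough to $x$.
\end{enumerate}
\end{definition}

The definition does not involve reproducibility, but locally reproducible maps supply traps in several ways.

\begin{proposition}\label{prop:traps}
Let $K$ be locally reproducible, with $FP(K)\neq\emptyset$.
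\begin{enumerate}[label=\upshape\alph*)]
\item If $FP(K)$ is weakly compact, it is a trap for every $T$.
\item Let $X$ be reflexive and let $FP(K)$ be a union of closed convex sets $F_1,\dots,F_m$. Suppose that there are $a_j\in F_j$ and $\rho>0$ such that $\ip{z^*,z-a_j}\ge0$ for all $j$, all $z\in FP(K)$ with $\|z\|>\rho$ and all $z^*\in T(z)$. Then $FP(K)\cap\bar B(0,R)$ is a trap for large $R$.
\item Let $X$ be reflexive and let $K$ have closed, locally convex values. If $\xb\in LMQVI(T,K)$, then $K(\xb)\cap\bar B(\xb,r)$ is a convex trap for small $r>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
a) Every point is inner by \eqref{eq:inv}.

b) Take $R$ larger than $\rho$ and all $\|a_j\|$. The points of norm less than $R$ are inner by \eqref{eq:inv}. For $x\in F_j$ of norm $R$, take $a=a_j$.

c) Choose $r$ so that $U=B(\xb,2r)$ is a neighbourhood of reproducibility, $K(\xb)\cap U$ is convex, and $z\not\prec\xb$ on $K(\xb)\cap U$. The set in question is weakly compact and convex, and it lies in $FP(K)$ by \eqref{eq:inv}. Its points in $B(\xb,r)$ are inner by reproducibility. For the other points take $a=\xb$.
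\end{proof}

In Example \ref{ex:polygon} the neighbourhoods of reproducibility shrink near the vertices. When such shrinking is excluded, convexity reappears. The proof uses a discrete version of Birkhoff's curve shortening.

\begin{proposition}\label{prop:leaf}
Let $K$ have closed, locally convex values. Suppose that, for some $r>0$, the ball $B(x,2r)$ is a neighbourhood of reproducibility at every $x\in FP(K)$. Then each fixed point belongs to a closed convex set $L\subset FP(K)$ all of whose points are inner.
\end{proposition}

\begin{proof}
For $x\in FP(K)$, let $K_0(x)$ be the connected component of $x$ in $K(x)$. It is closed, relatively open in $K(x)$, and convex by the Tietze--Nakajima--Klee theorem. If $z\in K_0(x)\cap B(x,2r)$, then $z\in FP(K)$ and
\[
K_0(z)\cap B(x,2r)=K_0(x)\cap B(x,2r),
\]
because both sets are the component of $z$ in $K(z)\cap B(x,2r)=K(x)\cap B(x,2r)$.

Call two fixed points $x,y$ \emph{linked} if $y\in K_0(x)$ and $\|x-y\|\le r$. A \emph{chain} is a finite sequence in which consecutive points are linked. The equality above has two consequences:
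\begin{enumerate}[label=(\Alph*)]
\item two points of $K_0(x)\cap B(x,2r)$ at distance at most $r$ are linked, so that being linked is a symmetric relation;
\item a chain which starts at $x$ and stays in $B(x,2r)$ lies in $K_0(x)$.
\end{enumerate}

Let $L$ be the set of points joined by a chain to the given fixed point. Take $x,y\in L$ and a chain $x=z_0,\dots,z_n=y$. By (A), the point $(z_{i-1}+z_{i+1})/2\in K_0(z_i)$ is linked to $z_{i-1}$, $z_i$ and $z_{i+1}$. Replace $z_i$ by this point, for $i=1,\dots,n-1$ in turn, and repeat indefinitely. This is the Gauss--Seidel iteration for the positive definite second-difference matrix, so $z_i$ converges to $w_i:=x+\frac in(y-x)$.

Fix a stage from which every $z_i$ stays within $r/4$ of $w_i$, and let $u_i$ be the position of $z_i$ at that stage. All later positions of $z_i$ and $z_{i+1}$ are joined to $u_i$ by chains in $\bar B(u_i,3r/2)$. By (B) they lie in the closed convex set $K_0(u_i)$. Therefore $[w_i,w_{i+1}]\subset K_0(u_i)\cap B(u_i,2r)$, and by (A) each point of this segment is linked to $w_i$. Thus $[x,y]\subset L$.

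If moreover $\|y-x\|\le r$, then (B), applied to the chain $(w_i)$, gives $y\in K_0(x)$. Hence $L\cap\bar B(x,r)=K_0(x)\cap\bar B(x,r)$ for all $x\in L$. It follows that $L$ is closed and that its points are inner.
\end{proof}

\subsection{Interrelations between solution concepts}

\begin{proposition}\label{prop:transfer}
If $C$ is a trap and $LMVI(T,C)\ne\emptyset$, then some inner point of $C$ belongs to $LMQVI(T,K)$.
\end{proposition}

\begin{proof}
An inner point which lies in $LMVI(T,C)$ clearly lies in $LMQVI(T,K)$. Suppose that $x\in LMVI(T,C)$ is not inner, and take $a$ as in Definition \ref{def:trap}. There is an open set $U\ni x$ such that $z\not\prec x$ and $z\not\prec a$ for all $z\in C\cap U$. Pick $w\in\,]x,a]\cap U$. By \eqref{eq:half}, $z\not\prec w$ for all $z\in C\cap U$. So $w$ is an inner point in $LMVI(T,C)$.
\end{proof}

The passage to Stampacchia solutions follows \cite{AH} and \cite[Proposition 3.1]{AC}.

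\begin{proposition}\label{prop:MS}
Let $\xb\in LMQVI(T,K)$ be an inner point of a set $C\subset FP(K)$.
\begin{enumerate}[label=\upshape\alph*)]
\item If $K(\xb)$ is locally convex and $T$ is locally upper sign-continuous on the convex subsets of $C$, then $\xb\in LSQVI(T\setminus\{0\},K)$.
\item If $K(\xb)$ is a finite union of closed convex sets and $T$ is single-valued and upper sign-continuous on the segments of $C$, then $\xb\in LSQVI(T,K)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For small $r$, the set $D=K(\xb)\cap B(\xb,r)$ lies in $C$ and contains no $y\prec\xb$. It is convex in case a), and star-shaped at $\xb$ in case b). Thus $\ip{x_t^*,y-\xb}\ge0$ for all $y\in D$, $t\in\,]0,1[$ and $x_t^*\in T(\xb+t(y-\xb))$. In case b), upper sign-continuity concludes the proof. In case a), let $V$ and $S$ be the neighbourhood and the submap given at $\xb$. Then $\max_{x^*\in S(\xb)}\ip{x^*,y-\xb}\ge0$ for all $y\in D\cap V$. By Sion's theorem, one element of $S(\xb)$ works for all these $y$.
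\end{proof}

\section{Existence results}\label{sec:exist}

The second obstruction is measured by the following number.

\begin{definition}
Let $C=C_1\cup\dots\cup C_m$, with all $C_j$ nonempty, closed and convex. A \emph{loop of length $r\ge1$} consists of distinct indices $j_1,\dots,j_r$ and distinct points $q_i\in C_{j_i}\cap C_{j_{i+1}}$, where $j_{r+1}=j_1$. We denote by $\ell(C)$ the minimum, over all such decompositions of $C$, of the greatest length of a loop. If $C$ has no such decomposition, we put $\ell(C)=\infty$.
\end{definition}

Always $\ell(C)\le m$, and $\ell(C)$ may be much smaller. It equals $1$ if the $C_j$ are disjoint outside a single point. It is at most $2$ if $C_i\cap C_j=\emptyset$ whenever $|i-j|>1$.

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $X$ be a Banach space and $C$ a trap for $(T,K)$. Suppose that one of the following conditions holds:
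\begin{enumerate}[label=\upshape\roman*)]
\item $T$ is $(\ell(C)+1)$-cyclically quasimonotone on $C$;
\item $T$ is quasimonotone on $C$, and $C$ lies in a two-dimensional affine subspace $A$ such that $A\setminus C$ is connected.
\end{enumerate}
Then $LMQVI(T,K)\ne\emptyset$. Moreover:
\begin{enumerate}[label=\upshape\alph*)]
\item $LSQVI(T\setminus\{0\},K)\neq\emptyset$ if the values of $K$ are locally convex and $T$ is locally upper sign-continuous on the convex subsets of $C$;
\item $LSQVI(T,K)\neq\emptyset$ if the values of $K$ are finite unions of closed convex sets and $T$ is single-valued and upper sign-continuous on the segments of $C$.
\end{enumerate}
In particular, one may take $C=FP(K)$ whenever $K$ is locally reproducible and $FP(K)$ is nonempty and weakly compact.
\end{theorem}

\begin{remark}
The Minty conclusion requires no continuity of $T$ or $K$ and no convexity of their values. For $K\equiv C$ convex, case i) is the result of \cite{AH} recalled in the introduction. For $\ell(C)=\infty$ it rests on the known argument of \cite{Be,Wa}. The remaining part of i), and case ii), appear to be new even for constant $K$.
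\end{remark}

Each case is the subject of one lemma.

\begin{lemma}\label{lem:cyc}
If $C\neq\emptyset$ is weakly compact and $T$ is $(\ell(C)+1)$-cyclically quasimonotone on $C$, then $LMVI(T,C)\neq\emptyset$.
\end{lemma}

\begin{proof}
Put $P(x):=\{y\in C:y\prec x\}$ and suppose that $LMVI(T,C)=\emptyset$. This means that
\begin{equation}\label{eq:nosol}
x\in\cl P(x)\qquad\text{for all }x\in C.
\end{equation}
If $\ell(C)=\infty$, the weakly open sets $\{x:y\prec x\}$, $y\in C$, cover $C$. A finite subcover gives a finite subset of $C$ in which every point has a predecessor for $\prec$. This set contains a cycle, a contradiction. We may thus fix a decomposition $C=C_1\cup\dots\cup C_m$ whose loops have length at most $\ell(C)<\infty$.

\emph{Step 1: a distinguished point in each piece.} Fix $j$, and put $G(x):=C_j\cap\cl\conv P(x)$ for $x\in C_j$. These sets are weakly closed. Let $x_1,\dots,x_n\in C_j$ and $w\in\conv\{x_1,\dots,x_n\}$. By \eqref{eq:half} we have $P(w)\subset\bigcup_iP(x_i)$, so \eqref{eq:nosol} gives $w\in\bigcup_iG(x_i)$. By Fan's lemma there is $p_j\in C_j$ with $p_j\in\cl\conv P(x)$ for all $x\in C_j$. This point has the following property:
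\begin{equation}\label{eq:insert}
u\prec p_j\ \text{ and }\ x\in C_j\quad\implies\quad u\prec y\prec x\ \text{ for some } y\in C.
\end{equation}
Indeed, otherwise the closed convex set $\{y:u\not\prec y\}$ would contain $P(x)$, and hence $p_j$.

\emph{Step 2: a loop.} Each $x\in C$ has a neighbourhood which meets only the pieces containing $x$. By \eqref{eq:nosol} we can therefore choose a point $u(x)$ and an index $k(x)$ such that
\[
u(x)\prec x\qquad\text{and}\qquad x,\,u(x)\in C_{k(x)}.
\]
The self-map $\sigma(j):=k(p_j)$ of $\{1,\dots,m\}$ has a periodic orbit. Relabel it as $1\mapsto2\mapsto\dots\mapsto r\mapsto1$. The points $p_1,\dots,p_r$ are distinct because the indices $k(p_i)$ are, and $p_i\in C_i\cap C_{\sigma(i)}$. This is a loop, so $r\le\ell(C)$.

\emph{Step 3: a short cycle.} Let $y_0:=u(p_r)$, so that $y_0\in C_1$ and $y_0\prec p_r$. Suppose that $1\le i\le r-1$ and $y_{i-1}\prec p_{r-i+1}$. Since $p_{r-i}\in C_{r-i+1}$, property \eqref{eq:insert} gives $y_i\in C$ with $y_{i-1}\prec y_i\prec p_{r-i}$. We arrive at $y_{r-1}\prec p_1$. As $y_0\in C_1$, a last use of \eqref{eq:insert} gives $y_r\in C$ with $y_{r-1}\prec y_r\prec y_0$. Thus
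\[
y_0\prec y_1\prec\dots\prec y_r\prec y_0
\]
is a cycle of length $r+1\le\ell(C)+1$, a contradiction.
\end{proof}

The second lemma uses the familiar device of a vector field of improving directions (compare \cite{Sc}). Since neither $C$ nor $T$ has any regularity, this field need not be tangent to $C$. We compare it instead with a polygon.

\begin{lemma}\label{lem:plane}
Let $C\subset\R^2$ be nonempty and compact, with connected complement. If $T$ is quasimonotone on $C$, then $LMVI(T,C)\ne\emptyset$.
\end{lemma}

\begin{proof}
Suppose again that \eqref{eq:nosol} holds.

\emph{Step 1: a vector field.} By compactness there are finitely many balls $B(c_k,\rho_k)$ covering $C$, and points $y_k\in C$, such that $y_k\prec z$ for all $z\in B(c_k,2\rho_k)$. Put $\rho:=\min_k\rho_k$ and
\[
\varphi_k(z):=\max\{0,\rho_k-\|z-c_k\|\},\qquad\varphi:=\sum_k\varphi_k,\qquad v(z):=\sum_k\varphi_k(z)(y_k-z).
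\]
If $u\in C\cap B(z,\rho)$ and $\varphi_k(z)>0$, then $y_k\prec u$, and so $u\not\prec y_k$. Summing over $k$, we obtain
\begin{equation}\label{eq:field}
\ip{u^*,v(z)}\le\varphi(z)\ip{u^*,u-z}\qquad\text{for } z\in\R^2,\ u\in C\cap B(z,\rho),\ u^*\in T(u).
\end{equation}
For $z\in C$, \eqref{eq:nosol} allows us to make the right-hand side negative. Hence $\Omega:=\{z:v(z)\ne0\}$ is a bounded open set containing $C$. Note that $\varphi>0$ on $\Omega$.

\emph{Step 2: a polygon.} Choose $R$ with $\Omega\subset B(0,R)$. The compact set $\bar B(0,R)\setminus\Omega$ lies in the connected open set $\R^2\setminus C$. Cover it by finitely many closed discs in $\R^2\setminus C$, join these discs by paths in $\R^2\setminus C$, and add $\R^2\setminus B(0,R)$. The result is a closed, connected, unbounded set $Q$ which contains $\R^2\setminus\Omega$ and misses $C$. Fix $\varepsilon>0$ smaller than $\rho$ and than the distance from $C$ to $Q$.

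By \eqref{eq:nosol}, the open sets $\{x:u\prec x,\ \|x-u\|<\varepsilon\}$, $u\in C$, cover $C$. A finite subcover yields points $x_0,\dots,x_n=x_0$ of $C$ with
\[
x_{i+1}\prec x_i\qquad\text{and}\qquad\|x_{i+1}-x_i\|<\varepsilon .
\]
Orient each segment $[x_i,x_{i+1}]$ towards $x_{i+1}$. Two of them cannot share a nontrivial subsegment with opposite orientations, since \eqref{eq:ray} would then give $x_{i+1}\prec x_{j+1}\prec x_{i+1}$. Cut the segments at all the $x_j$ and at all crossing points, and identify coinciding pieces. We get a finite directed plane graph without opposite edges, in which every vertex has an outgoing edge. It contains a directed simple closed polygon $\Gamma$. As $\Gamma$ misses $Q$, the set $Q$ lies outside $\Gamma$. Thus $v$ has no zero on or inside $\Gamma$, and its winding number along $\Gamma$ is $0$.

\emph{Step 3: comparison with the tangent.} Let $z\in\Gamma$, and let $d^-$ and $d^+$ be the unit directions in which $\Gamma$ enters and leaves $z$. We claim that
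\begin{equation}\label{eq:claim}
0\notin\conv\{d^-,d^+,v(z)\}.
\end{equation}
Let $a,b\in C\cap B(z,\rho)$ be the terminal points of original segments carrying the incoming and the outgoing edge. Then $a=z+sd^-$ and $b=z+td^+$ with $s\ge0$ and $t>0$. There are $a^*\in T(a)$ and $b^*\in T(b)$ with $\ip{a^*,d^-}<0$ and $\ip{b^*,d^+}<0$. By \eqref{eq:field}, $\ip{a^*,v(z)}\le0$ and $\ip{b^*,v(z)}<0$.

Suppose that $\lambda_1d^-+\lambda_2d^++\lambda_3v(z)=0$ is a convex combination. Since $d^-\ne0$, we have $\lambda_2+\lambda_3>0$. Applying $b^*$ gives $\lambda_1>0$ and $\ip{b^*,d^-}>0$. Applying $a^*$ then gives $\ip{a^*,d^+}>0$. As $a-b=sd^--td^+$, we find $\ip{b^*,a-b}>0$ and $\ip{a^*,b-a}>0$. This contradicts quasimonotonicity and proves \eqref{eq:claim}.

Now travel once around $\Gamma$, pausing at each vertex while the tangent vector moves along $[d^-,d^+]$. By the Umlaufsatz, the tangent vector describes a closed curve in $\R^2\setminus\{0\}$ of winding number $\pm1$. By \eqref{eq:claim}, the linear homotopy from this curve to the one described by $v$ avoids $0$. So $v$ has winding number $\pm1$ along $\Gamma$, contrary to Step 2.
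\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In case i), $LMVI(T,C)\neq\emptyset$ by Lemma \ref{lem:cyc}. In case ii), restrict the values of $T$ to the direction space of $A$. This leaves $\prec$ unchanged on $A$, so Lemma \ref{lem:plane} gives the same conclusion. By Proposition \ref{prop:transfer}, some inner point of $C$ lies in $LMQVI(T,K)$. Assertions a) and b) follow from Proposition \ref{prop:MS}, and the last assertion from Proposition \ref{prop:traps} a).
\end{proof}

We can now say exactly what is missing in \cite[Theorem 4.3]{AC} when the values of $K$ are closed.

\begin{corollary}\label{cor:AC}
Let $X$ be reflexive and $T$ quasimonotone. Let $K$ be locally reproducible, with closed, locally convex values and $FP(K)\ne\emptyset$. Then $LMQVI(T,K)\ne\emptyset$ if and only if $(T,K)$ has a convex trap. Such a trap exists if $FP(K)$ is bounded and the neighbourhoods of reproducibility can be taken to be balls of one fixed radius.
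\end{corollary}

\begin{proof}
The equivalence follows from Theorem \ref{thm:main} and Proposition \ref{prop:traps} c). Under the last assumptions, the set $L$ of Proposition \ref{prop:leaf} is a convex trap.
\end{proof}

\subsection{Sharpness and converse}

For $m\ge3$, Example \ref{ex:polygon} shows that the order $m+1$ cannot be lowered to $m$, even for an affine operator and a convex-valued $K$. It also shows that the connectedness in ii) is needed. The next example settles the case $m=2$. Since its constraint set is star-shaped, it shows at the same time that ii) does not extend to dimension three.

\begin{example}\label{ex:discs}
On $\R^3$ let $T(x)=(-x_2-x_3,\ x_1,\ x_1-1)$. This map has no zero, and it is monotone because its linear part is skew. Let $K\equiv C=C_1\cup C_2$, where
\[
C_1=\{x_3=0,\ x_1^2+x_2^2\le1\},\qquad C_2=\{x_2=0,\ (x_1-1)^2+x_3^2\le1\}.
\]
By continuity and convexity, a local solution of either type solves the Stampacchia inequality on each disc that contains it. On each disc, the tangential part of $T$ is the radius vector turned by a right angle, so the only solution there is the centre. The two centres are distinct and both lie in $C_1\cap C_2$. Hence there is no local solution.
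\end{example}

\begin{remark}
Assertion b) does not extend to set-valued operators. Let $T$ be the subdifferential of $\max\{x_1,x_2\}$ on $\R^2$, and $K\equiv[0,(-2,1)]\cup[0,(1,-2)]$. The only candidate is the origin, where a subgradient $(\lambda,1-\lambda)$ would have to satisfy both $\lambda\le1/3$ and $\lambda\ge2/3$.
\end{remark}

The role of cycles is not limited to special examples. Every cycle of every quasimonotone operator produces a problem without nontrivial solutions.

\begin{theorem}\label{thm:conv}
Let $X$ be reflexive and $m$ finite. Suppose that $T$ is quasimonotone on $X$ but not $m$-cyclically quasimonotone. Then there is a locally reproducible map $K$ with nonempty weakly compact convex values such that $FP(K)$ is a nonempty union of at most $m$ weakly compact convex sets and $LSQVI(T\setminus\{0\},K)=\emptyset$. If $T$ is locally upper sign-continuous on $X$, then also $LMQVI(T,K)=\emptyset$.
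\end{theorem}

\begin{proof}
Let $x_1\prec\dots\prec x_r\prec x_1$ be a shortest cycle, so that $3\le r\le m$. Choose positive multiples $g_i$ of elements of $T(x_i)$ such that $h_i(z):=\ip{g_i,z-x_i}$ satisfies $h_i(x_{i+1})=1$. Then $h_i(z)>0$ implies $x_i\prec z$. By minimality, $h_i(x_j)\le0$ for $j\ne i+1$.

The segments $]x_i,x_{i+1}]$ are pairwise disjoint. Indeed, let $z$ lie in those of indices $i\neq j$. From $h_i(z)>0$ we get $j=i+1$, and symmetrically $i=j+1$, which is impossible for $r\geq3$. Thus a point lies in at most two of the compact segments $[x_i,x_{i+1}]$, and these are consecutive. For small $\delta\in\,]0,1[$ the same is true of the weakly compact convex sets
\[
C_i:=\conv\big(\bar B(x_i,\delta^2)\cup\bar B(x_{i+1},\delta)\big).
\]
The sets $L_i:=C_i\setminus C_{i-1}$ then form a partition of $C:=\bigcup_iC_i$.

We claim that $h_i>0$ on $L_i$ when $\delta$ is small. Let $M:=\max_i\|g_i\|$ and assume $M\delta\le1/2$. Write $z\in C_i$ as $(1-t)(x_i+\delta^2b)+t(x_{i+1}+\delta b')$ with $t\in[0,1]$ and $\|b\|,\|b'\|\le1$. Then $h_i(z)\ge t/2-M\delta^2$. If $h_i(z)\le0$, we get $t\le2M\delta^2$ and, for small $\delta$,
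\[
\|z-x_i\|\le\delta^2\big(1+2M(\|x_{i+1}-x_i\|+1)\big)\le\delta .
\]
So $z\in C_{i-1}$, which proves the claim.

Define $K(z):=C_i$ for $z\in L_i$, and $K(z):=C_1$ for $z\notin C$. Then $FP(K)=C$, and $X\setminus C_{i-1}$ is a neighbourhood of reproducibility at the points of $L_i$. Suppose that $z\in L_i$ is a local Stampacchia solution, with $z^*\in T(z)\setminus\{0\}$. By convexity, $\ip{z^*,y-z}\ge0$ for all $y\in C_i$, so $\ip{z^*,x_i-z}\ge\delta^2\|z^*\|>0$. Hence $z\prec x_i\prec z$, which contradicts quasimonotonicity. The last assertion follows from Proposition \ref{prop:MS} a).
\end{proof}

Theorems \ref{thm:main} and \ref{thm:conv} together give the following characterization.

\begin{corollary}
Let $X$ be reflexive and let $T$ be quasimonotone and locally upper sign-continuous on $X$. Then $T$ is cyclically quasimonotone if and only if $LMQVI(T,K)\neq\emptyset$ for every locally reproducible $K$ whose fixed point set is nonempty and weakly compact. The equivalence remains true if $K$ is required to be convex-valued.
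\end{corollary}

\section{Stability of local solutions}\label{sec:stab}

Local solution maps need not be closed. Take $T\equiv\{1\}$ on $\R$ and the constraint sets $\{x:|\mu|\le|x|\le1+|\mu|\}$, $\mu\in\R$. The point $|\mu|$ is a local solution for $\mu\ne0$, but $0$ is not one for $\mu=0$. These data satisfy the hypotheses of the closedness statement \cite[Theorem 5.1]{AC}, which therefore also needs a further assumption. Theorem \ref{thm:main} yields a property of the opposite kind: strict solutions persist under perturbation.

\begin{theorem}\label{thm:stab}
Let $X$ be finite-dimensional. Let $K_n$ be locally reproducible maps and $T_n,T:X\tto X^*$. Assume that:
\begin{enumerate}[label=\upshape\roman*)]
\item $FP(K_n)=F_{n,1}\cup\dots\cup F_{n,m}$, where the $F_{n,j}$ are closed and convex and converge to $F_j$ in the sense of Painlev\'e--Kuratowski;
\item $T_n$ is $(m+1)$-cyclically quasimonotone on $FP(K_n)$;
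\item whenever $x_n,y_n\in FP(K_n)$ converge to $x,y$ along a subsequence, one has along that subsequence
\[
\sup_{y^*\in T(y)}\ip{y^*,x-y}\le\liminf_n\sup_{y_n^*\in T_n(y_n)}\ip{y_n^*,x_n-y_n}.
\]
\end{enumerate}
Let $\xb\in F:=\bigcup_jF_j$, and suppose that every $y\in F\setminus\{\xb\}$ near $\xb$ admits $y^*\in T(y)$ with $\ip{y^*,y-\xb}>0$. Then $LMQVI(T_n,K_n)\ne\emptyset$ for large $n$, and its distance to $\xb$ tends to $0$.
\end{theorem}

\begin{proof}
Let $r>0$ be so small that the hypothesis on $\xb$ holds in $\bar B(\xb,r)$ and that this ball meets only those $F_j$ which contain $\xb$. For large $n$, the set $D_n:=FP(K_n)\cap\bar B(\xb,r)$ is nonempty and compact, with $\ell(D_n)\le m$. Its points in $B(\xb,r)$ are inner by \eqref{eq:inv}. By Theorem \ref{thm:main}, whose proof gives a solution inside the trap, it suffices to show that $D_n$ is a trap for large $n$.

If not, along a subsequence there are points $x_n\in F_{n,j}$, with $j$ fixed and $\|x_n-\xb\|=r$, at which Definition \ref{def:trap} fails. We may assume that $x_n\to x\in F_j$. Then $\xb\in F_j$, and $y:=(x+\xb)/2\in F_j$ satisfies $y\prec x$. Choose $y_n\in F_{n,j}$ with $y_n\to y$, and let $\prec_n$ be the relation defined by $T_n$. For large $n$, the segment $]x_n,y_n]$ consists of inner points, and $y_n\prec_nx_n$ by iii). For $z\in D_n$ near $x_n$ we then have $y_n\prec_nz$, so $z\not\prec_ny_n$. Thus $a=y_n$ satisfies Definition \ref{def:trap} at $x_n$, a contradiction.
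\end{proof}

For $m\geq3$ the order in ii) is again optimal, as one sees by shrinking the polygon of Example \ref{ex:polygon} to its centre.

\section{Applications to games with disjunctive constraints}\label{sec:games}

Consider finitely many players. Player $\nu$ controls a block $x_\nu$ of $x\in\R^n$ and has a $C^1$ cost $\theta_\nu$ which is convex in $x_\nu$. The players share the constraint $x\in C$, where $C$ is a union of $m\ge2$ nonempty compact convex sets $C_j$. As in \cite{AC}, a point $\xb\in C$ is a \emph{local generalized Nash equilibrium} if each $\xb_\nu$ locally minimizes $\theta_\nu(\cdot,\xb_{-\nu})$ on $\{x_\nu:(x_\nu,\xb_{-\nu})\in C\}$. Put $T:=(\nabla_{x_\nu}\theta_\nu)_\nu$.

\begin{theorem}
The set $LSVI(T,C)$ is nonempty and consists of local generalized Nash equilibria in each of the following cases:
\begin{enumerate}[label=\upshape\alph*)]
\item $T$ is $(\ell(C)+1)$-cyclically quasimonotone on $C$;
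\item $T=\nabla f+G$ as in Lemma \ref{lem:wirt}, with $\beta<\alpha\sin(\pi/m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Testing the local Stampacchia inequality with unilateral deviations, and using the convexity of $\theta_\nu$ in $x_\nu$, shows that its solutions are local equilibria. Case a) is Theorem \ref{thm:main} b) with $K\equiv C$.

In case b), let $p_j$ be a Stampacchia solution on $C_j$, which exists by \cite{HS} since $T$ is continuous. Suppose that no $p_j$ lies in $LSVI(T,C)$. Then each $p_j$ belongs to a piece $C_{\sigma(j)}$ on which it is not a solution. Thus $p_{\sigma(j)}\ne p_j$ and $\ip{T(p_{\sigma(j)}),p_j-p_{\sigma(j)}}\ge0$. A periodic orbit of $\sigma$ has length between $2$ and $m$, and summing these inequalities over it contradicts Lemma \ref{lem:wirt}.
\end{proof}

For $m\ge3$, the set $LSVI(T,C)$ may be empty when $\beta=\alpha\sin(\pi/m)$. This is shown by the planar rotation in Example \ref{ex:polygon}, which is the map $T$ of a quadratic game with two players.

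\section{Conclusions}

Local reproducibility keeps the admissible small moves inside the fixed point set, but it does not by itself produce local solutions. Once a trap is available, a union of $m$ convex pieces requires only the absence of cycles of length at most $m+1$, and this bound is optimal. In the plane, the absence of holes can replace any convexity. For finite $m$, Theorems \ref{thm:main} and \ref{thm:conv} place the quasimonotone, locally upper sign-continuous operators that are solvable on all such unions between the orders $m$ and $m+1$. We have not described this class exactly. We have also not revisited the leader--follower results of \cite{AC}, whose proofs rely on the closedness of local solution maps.

\end{document}
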